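\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\cW}{\mathcal W}
\newcommand{\bP}{\mathbf P}
\newcommand{\bQ}{\mathbf Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\ga}{\gamma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\remark}{\medskip\noindent{\bf Remark:\ }}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}

\begin{document}

\title[A K\=omura theorem for Markov processes]{A K\=omura theorem and transportation cost inequalities for Wasserstein contractive Markov processes on convex subsets of $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract:} {\small We determine all time-homogeneous c\`adl\`ag Markov processes on a closed convex subset of $\R^d$ whose kernels satisfy $\cW_2(P_t(x),P_t(y))\le e^{Kt}|x-y|$. No generator, moment or ellipticity is assumed. These processes correspond one-to-one to dissipative fields of L\'evy triplets. Those with continuous paths are exactly the solutions of the multi-valued stochastic differential equations whose maximal monotone drift dominates the diffusion matrix in the Bures distance. Within the class, a transportation inequality under the uniform distance on $[0,T]$, with exponent $q<2$ and a constant $O(T)$ as $T\to0$ uniformly in the starting point, holds if and only if the paths are continuous and the diffusion matrix is bounded. The exponent $q=2$ is reached when the kernels also satisfy a contraction estimate in some $\cW_p$, $p>2$.}

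\section{\bf Introduction}
\noindent
For two probabilities $\mu,\mu'$ on $\R^d$ and $p\ge1$, the Wasserstein distance is
$$
\cW_p(\mu,\mu')=\inf\left\{E[|U-U'|^p]^{1/p}:\ U\sim\mu,\ U'\sim\mu'\right\}\in[0,\infty].
$$
We do not ask $\mu$ and $\mu'$ to have moments. The distance is weakly lower semi-continuous, and optimal couplings exist and can be chosen measurably (cf. \cite{Vi}). Talagrand \cite{Ta} bounded $\cW_2^2$ by the relative entropy $H$ when one of the measures is Gaussian. His inequality was carried to the Wiener space in \cite{FU} and to diffusions in \cite{DGW,Pal}. \"Ust\"unel \cite{U} observed that, under the uniform distance, the constant does not see the dissipative part of the drift. By taking weak limits he reached the multi-valued equations of C\'epa \cite{Ce}. Later works allow measurable or Dini drifts and Sobolev diffusion coefficients \cite{BMT,SYZ}, or use adapted distances \cite{BL}.

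The property which survives \"Ust\"unel's weak limits can be stated without any equation. Let $C\subset\R^d$ be closed and convex. Replacing $\R^d$ by the affine hull of $C$, we assume throughout that its interior $O$ is not empty. By a {\it Markov process} we mean a family $(\bP_x,x\in C)$ of laws on c\`adl\`ag paths $[0,\infty)\to C$, with $X_0=x$ under $\bP_x$, which has the simple Markov property with time-homogeneous kernels $P_t(x)$. We call it {\it $K$-contractive}, $K\in\R$, if
$$
\cW_2(P_t(x),P_t(y))\le e^{Kt}|x-y|\qquad\text{for all }x,y\in C,\ t\ge0 .
$$
This is the quadratic version of a lower bound on Ollivier's curvature \cite{Ol}. Which processes are $K$-contractive, and which of them satisfy a transportation inequality? For deterministic motions the first question is answered by the theorem of K\=omura \cite{Ko} and Crandall--Pazy \cite{CP}: contraction semigroups on convex sets correspond one-to-one to maximal monotone operators.

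We prove the corresponding theorem for Markov processes in $\R^d$ (Theorem \ref{main}). Every $K$-contractive process has a L\'evy--Khintchine generator at almost every point of $O$, and this generator is dissipative. Conversely, every dissipative field whose jumps stay in $C$ generates exactly one $K$-contractive process. In particular there is no boundary condition to be chosen. The processes with continuous paths are the solutions of
$$
KX_tdt+a(X_t)^{1/2}dW_t\in dX_t+A(X_t)dt ,
$$
where $A$ is maximal monotone and $d_B(a(x),a(y))^2\le2(Ax-Ay,x-y)$ for the Bures distance $d_B$. Each such equation is well posed in law, although $a$ may be degenerate, and unbounded or discontinuous at the boundary (Theorem \ref{sde}). The second question is answered in Theorem \ref{transport}, for constants of order $T$ in small time: the paths must be continuous and $a$ bounded. This is sufficient, under the uniform distance, for every exponent $q<2$, and for $q=2$ if contraction also holds in some $\cW_p$, $p>2$. We do not know whether this last assumption can be removed.

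The earlier results known to us start from a given generator with some regularity. Coupling conditions on the coefficients go back to Chen and Li \cite{ChL}; for L\'evy processes see \cite{KL}. Processes have been constructed for continuous, jointly monotone coefficients \cite{GK}, for L\'evy triplets which are Lipschitz in a transport distance \cite{Kol}, and for maximal monotone drifts with Lipschitz or constant noise \cite{Ce,GPS,NPS}. For a given smooth elliptic diffusion, contraction and transportation inequalities are equivalent to curvature bounds \cite{RS,Wa}. A generation theory for first order dissipative fields on the Wasserstein space is developed in \cite{CSS}.

We borrow several tools. Uniqueness uses Jensen's maximum principle (cf. \cite{CIL}), the passage to the limit of Barles and Souganidis \cite{BS} and the easy half of Kuwada's duality \cite{Ku}; optimal transport entered nonlocal comparison principles in \cite{GMS}. The transportation inequalities use Marton's coupling \cite{Ma,DGW}. Standard facts on maximal monotone operators are taken from \cite{Br,AA}. We shall often use that such an operator, if its domain is dense in $O$, is defined and locally bounded on $O$, and is single-valued and continuous at almost every point of $O$.

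We need first an elementary estimate, a variant of C\'epa's use of an interior ball. Below, $B(x,r)$ is a closed ball, $(\cdot,\cdot)$ is the scalar product, matrices carry the Hilbert--Schmidt norm, and $c$ denotes constants which may change from line to line.

\begin{lemma}\label{ball}
Consider a set of triples $(x,b,s)\in\R^d\times\R^d\times[0,\infty)$, any two of which satisfy
\begin{equation}\label{triple}
2(b-b',x-x')+(s-s')^2\le\kappa|x-x'|^2 .
\end{equation}
Let $N\ge1$ and $r>0$.
\begin{enumerate}
\item[(i)] Let $S$ be the convex hull of the base points of finitely many triples with $|b'|\le N$. If $B(x,r)\subset S$, then $|b|\le cN$, where $c$ depends on $\kappa$, $r$ and the diameter of $S$.
\item[(ii)] Assume that each point of $B(x_0,r)$ carries a triple with $|b'|+s'^2\le N$. Then every triple satisfies, with $\rho=1+|x-x_0|$ and $c=c(\kappa,r)$,
$$
s^2\le c\rho(N\rho+|b|),\qquad 2(b,x-x_0)+(s+\sqrt N)^2+r|b|\le cN\rho^2 .
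$$
\end{enumerate}
\end{lemma}
\begin{proof}
Write $b=|b|e$ with $|e|=1$. In (i), $x-re\in S$, so one of the base points satisfies $(b,x-x')\ge r|b|$, and we apply (\ref{triple}). In (ii) take $x'=x_0-re$. Then (\ref{triple}) gives
$$
2(b,x-x_0)+2r|b|+(s-s')^2\le cN\rho^2 ,
$$
whence the first bound. The second follows because the first implies $(s+\sqrt N)^2-(s-s')^2\le4s\sqrt N+N\le r|b|+cN\rho$.
\end{proof}

\section{\bf Convergence of contractive Markov chains}
\noindent
Let $\pi_M$ be the projection onto $B(0,M)$. To a L\'evy triplet $\ga=(b,a,\nu)$ corresponds the operator
$$
G_\ga f(x)=(b,\nabla f(x))+\tfrac12\tr(a\nabla^2f(x))+\int\big[f(x+z)-f(x)-(\nabla f(x),\pi_1z)\big]\nu(dz).
$$
Given $h_n\to0$, we say that random vectors $Z_n$ {\it have the triplet} $\ga$ if
$$
h_n^{-1}E[g(Z_n)-g(0)]\to G_\ga g(0)\qquad\text{for all }g\in C_b^\infty .
$$
By the classical limit theorems (cf. \cite[Ch. VII]{JS}), this means that the sums of $[t/h_n]$ independent copies of $Z_n$ converge to the L\'evy process with triplet $\ga$. The convergence then extends to bounded continuous $g$ which are smooth near $0$. It implies
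\begin{align}
&|E\pi_1Z_n|+E|\pi_1Z_n|^2=O(h_n),\tag{B}\\
&\lim_{M\to\infty}\limsup_nh_n^{-1}P(|Z_n|>M)=0,\tag{T}
\end{align}
and conversely (B) and (T) imply that a subsequence has a triplet. Note also that if $U-U'$ is integrable, then $E[U-U']=\lim_M(E\pi_MU-E\pi_MU')$. This {\it relative mean} therefore depends only on the two laws, and it is additive.

\begin{definition}
A $K$-dissipative field on $C$ is a family of triplets $\ga(x)=(b(x),a(x),\nu(x))$, indexed by a subset of $O$ of full Lebesgue measure, with two properties. First, $\nu(x)$ is carried by $C-x$. Second, for any two indices $x,y$ there is a L\'evy process $(Z,Z')$ in $\R^{2d}$, with marginal triplets $\ga(x),\ga(y)$, such that $Z_1-Z_1'\in L^2$ and
\begin{equation}\label{diss}
2(E[Z_1-Z'_1],x-y)+\Var(Z_1-Z_1')\le2K|x-y|^2 ,
\end{equation}
where $\Var$ is the trace of the covariance. Fields which agree a.e. are identified. A Markov process has the generator $\ga$ if, for a.e. $x\in O$,
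$$
\lim_{t\downarrow0}t^{-1}(P_tf(x)-f(x))=G_{\ga(x)}f(x)\qquad\text{for all }f\in C_b^\infty .
$$
\end{definition}

\noindent
A {\it $K$-contractive scheme} is a sequence of Markov kernels $Q_n$ on $C$, with steps $h_n\to0$, such that $\cW_2(Q_n(x),Q_n(y))\le e^{Kh_n}|x-y|$. We write $(Y_k)$ for the chain with kernel $Q_n$, $Z_n^x$ for its first increment from $x$, and $L_n=(Q_n-I)/h_n$.

\begin{theorem}\label{scheme}
Consider a $K$-contractive scheme such that $(Z_n^x)$ has a triplet for every $x$ in a dense subset $D$ of $O$. Then it has a triplet $\ga(x)$ for a.e. $x\in O$, and $\ga$ is a $K$-dissipative field. From every starting point in $C$, the processes $(Y_{[t/h_n]})$ converge in law, in the Skorohod topology, to a $K$-contractive process with generator $\ga$. Two such schemes with the same field have the same limit.
\end{theorem}

\noindent
We begin with estimates which use less than the hypothesis. Fix $x_0\in D$ and put
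\begin{gather*}
\beta_n(x)=h_n^{-1}E[Z_n^x-Z_n^{x_0}],\qquad s_n(x,y)=h_n^{-1/2}\cW_2(Z_n^x,Z_n^y),\\
\omega_n(x,t,\delta)=P_x\Big(\max_{kh_n\le t}|Y_k-x|>\delta\Big).
\end{gather*}
Expanding the square in the contraction inequality gives
\begin{equation}\label{mon}
2(\beta_n(x)-\beta_n(y),x-y)+s_n(x,y)^2\le\kappa_n|x-y|^2,\qquad\kappa_n=\frac{e^{2Kh_n}-1}{h_n}\to2K .
\end{equation}
Since $s_n$ satisfies the triangle inequality, Lemma \ref{ball} applies to the triples $(x,\beta_n(x),s_n(x,x_0))$.

\begin{lemma}\label{local}
Consider a $K$-contractive scheme.
\begin{enumerate}
\item[(i)] Assume that {\rm(B)} holds at each point of a dense subset $D$ of $O$. Then on each compact subset of $O$, uniformly in $n$, the following hold: $\beta_n$ is bounded, $s_n(x,y)^2\le c|x-y|$, {\rm(B)} is uniform, and for $f\in C^\infty_b$ the functions $L_nf-(\beta_n,\nabla f)$ are bounded and equicontinuous.
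\item[(ii)] If $\lim_{t\to0}\limsup_n\omega_n(x,t,\delta)=0$ for all $\delta>0$ and all $x\in O$, the same holds with $\omega_n$ replaced by its supremum over $x$ in any compact subset of $C$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map $I-\pi_M$ is $1$-Lipschitz and vanishes on $B(0,M)$. Hence, by Cauchy--Schwarz,
\begin{multline}\label{trunc}
\Big|\beta_n(x)-\beta_n(y)-\frac{E\pi_MZ_n^x-E\pi_MZ_n^y}{h_n}\Big|\\
\le s_n(x,y)\Big(\frac{P(|Z_n^x|>M)+P(|Z_n^y|>M)}{h_n}\Big)^{1/2}.
\end{multline}
For $x\in D$ this gives $|\beta_n(x)|\le c(1+s_n(x,x_0))$, while (\ref{mon}) gives $s_n(x,x_0)^2\le c(1+|\beta_n(x)|)$. So $\beta_n(x)$ is bounded, and by Lemma \ref{ball}(i) the bound is locally uniform in $O$. The bound on $s_n$ follows from (\ref{mon}). By comparison with $x_0$, $h_n^{-1}E|\pi_1Z_n^x|^2$ is locally bounded. Then (\ref{trunc}) with $M=1$ shows that $\beta_n(x)-h_n^{-1}E\pi_1Z_n^x$ is locally bounded and equicontinuous. Finally, $R_x(z)=f(x+z)-f(x)-(\nabla f(x),\pi_1z)$ satisfies $|R_x(z)|\le c|\pi_1z|^2$ and
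$$
|R_x(z)-R_y(z')|\le c|z-z'|(|\pi_1z|+|\pi_1z'|)+c|x-y||\pi_1z|^2 .
$$
So $h_n^{-1}ER_x(Z_n^x)$ is also locally bounded and equicontinuous, and (i) follows.

For (ii), couple the chains from $x$ and $y$ optimally at each step. Then $e^{-2Kkh_n}|Y_k-Y'_k|^2$ is a supermartingale, so
\begin{equation}\label{couple}
P\Big(\max_{kh_n\le t}|Y_k-Y_k'|>\delta\Big)\le e^{2K^+t}|x-y|^2/\delta^2 .
\end{equation}
Thus $\omega_n(y,t,3\delta)\le\omega_n(x,t,\delta)+e^{2K^+t}|x-y|^2/\delta^2$ for $|x-y|\le\delta$. We conclude with a finite net of points $x\in O$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{scheme}]
\step{Step 1: the field.}
By (\ref{trunc}) with $y=x_0$ and $M$ large, $\beta_n$ converges on $D$ to some $\beta$. By Lemma \ref{local}, $L_nf-(\beta_n,\nabla f)$ then converges locally uniformly in $O$. The map $\alpha(x)=Kx-\beta(x)$ is monotone on $D$. Let $A$ be a maximal monotone extension, let $x\in O$ be a point where $A$ is single-valued, and let $x_n\to x$. By (\ref{mon}), any limit point $v$ of $Kx_n-\beta_n(x_n)$ satisfies $(v-\alpha(y),x-y)\ge0$ for $y\in D$. Letting $y\to x$ from an arbitrary direction, we get $v=A(x)$. Hence $L_nf(x_n)$ converges. Moreover (T) holds locally uniformly in $O$, because
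$$
P(|Z_n^x|>2M)\le P(|Z_n^{x_0}|>M)+h_ns_n(x,x_0)^2/M^2 .
$$
Consequently, for a.e. $x$ there is a triplet $\ga(x)$ such that
\begin{equation}\label{cc}
L_nf(x_n)\to Lf(x):=G_{\ga(x)}f(x)\qquad\text{whenever }x_n\to x,\ f\in C_b^\infty .
\end{equation}
Clearly $\nu(x)$ is carried by $C-x$. For two such points, the optimally coupled pairs $(Z_n^x,Z_n^y)$ satisfy (B) and (T) in $\R^{2d}$, so along a subsequence their sums converge to a L\'evy process $(Z,Z')$. The sum of $[1/h_n]$ copies of $Z_n^x-Z_n^y$ has mean $\beta_n(x)-\beta_n(y)+o(1)$ and variance at most $s_n(x,y)^2$. It is bounded in $L^2$, so (\ref{diss}) follows from (\ref{mon}) and the Fatou lemma.

\step{Step 2: tightness.}
Let $V(x)=1+|x-x_0|^2$. Couple each increment of the chain optimally with a variable $\xi$ distributed as $Z_n^{x_0}$, and kill the chain at the first step for which $|\xi|>M$. By (T), for large $M$ and $n$, killing before a given time $T$ is unlikely. A surviving step from $x$ equals $\eta+\pi_M\xi$, where $\eta=Z_n^x-\xi$ has $E\eta=h_n\beta_n(x)$ and $E|\eta|^2=h_ns_n(x,x_0)^2$. Choose $N$ as in Lemma \ref{ball}(ii), independent of $n$, and so large that $|E\pi_M\xi|+E|\pi_M\xi|^2\le Nh_n$. Then
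\begin{align*}
&h_n^{-1}\big(EV(x+\eta+\pi_M\xi)-V(x)\big)\\
&\qquad\le2(\beta_n(x),x-x_0)+2N|x-x_0|+(s_n(x,x_0)+\sqrt N)^2\le cV(x).
\end{align*}
So $(1+ch_n)^{-k}V(Y_k)$, set to zero after killing, is a supermartingale. Hence $\max_{kh_n\le T}|Y_k|$ is bounded in probability.

If $B(x,\delta)\subset O$, take $f\in C_b^\infty$ with $f\ge0$, $f(x)=0$ and $f=1$ outside this ball. Since $L_nf$ is bounded on the ball, optional stopping gives
\begin{equation}\label{exit}
\omega_n(x,t,\delta)\le c_{x,\delta}\,t .
\end{equation}
By Lemma \ref{local}(ii) and the Markov property, Aldous' criterion (cf. \cite[Ch. VI]{JS}) is satisfied. The laws are thus tight, and their limits have no fixed discontinuities. Along a subsequence they converge for a countable dense set of starting points, hence by (\ref{couple}) for all of them. For bounded Lipschitz $f$, the functions $Q_n^{[t/h_n]}f$ are equi-Lipschitz, so they converge locally uniformly. The Markov property therefore passes to the limit. The limit is $K$-contractive by lower semi-continuity.

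\step{Step 3: the generator of a limit.}
Let $x$ satisfy (\ref{cc}), and let $\eta>0$. Choose $\delta$ so that $B(x,\delta)\subset O$ and $|L_nf-Lf(x)|\le\eta$ on this ball for large $n$. Let $\tau$ be the exit time of the chain from the ball and $m=[t/h_n]$. Optional stopping and (\ref{exit}) give
$$
\limsup_n|E_xf(Y_{\tau\wedge m})-f(x)-tLf(x)|\le\eta t+O(t^2).
$$
On the other hand, $|E_xf(Y_m)-E_xf(Y_{\tau\wedge m})|$ is at most
$$
2\|f\|_\infty\,t\sup_{y\in B(x,\delta)}\frac{P(|Z_n^y|>M)}{h_n}+c_{x,\delta}\,t\sup_{|y-x|\le M+\delta,\ k\le m}|Q_n^kf(y)-f(y)| .
$$
Divide by $t$, and let successively $n\to\infty$, $t\to0$, $M\to\infty$ and $\eta\to0$. By (T) and Lemma \ref{local}(ii), the limit process has the generator $\ga$.

\step{Step 4: uniqueness for compact $C$.}
Let $P$ and $P'$ be limits of subsequences of two schemes with the same field. Fix a Lipschitz function $f$ and $\lambda>2K^+$. Put $u=\lambda\int_0^\infty e^{-\lambda t}P_tf\,dt$, and define $v$ in the same way from $P'$. By symmetry and the uniqueness of Laplace transforms, it suffices to show that $u\le v$.

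With $\rho_n=e^{-\lambda h_n}$, the functions $u_n=(1-\rho_n)\sum_{k\ge0}\rho_n^kQ_n^kf$ are equi-Lipschitz and converge uniformly to $u$. They solve $u_n=(1-\rho_n)f+\rho_nQ_nu_n$. For $g$ continuous on $C$, set
$$
g^\eps(z)=\max_{x\in C}\Big(g(x)-\frac{|x-z|^2}{2\eps}\Big),\qquad z\in\R^d .
$$
This function is semiconvex. Let $z\in C$ and let $x$ attain the maximum in $u_n^\eps(z)$, so that $|x-z|\le c\eps$. The optimal coupling of $Q_n(x)$ and $Q_n(z)$ gives $Q_nu_n(x)\le Q_nu_n^\eps(z)+e^{2Kh_n}|x-z|^2/2\eps$. Since $\rho_ne^{2Kh_n}\le1$, we obtain
$$
u_n^\eps\le(1-\rho_n)(f+c\eps)+\rho_nQ_nu_n^\eps\qquad\text{on }C .
$$
Let $z$ satisfy (\ref{cc}), and let $\varphi$ be smooth and such that $u^\eps-\varphi$ has a strict maximum over $C$ at $z$. Maximum points $z_n$ of $u_n^\eps-\varphi$ tend to $z$, and $L_nu_n^\eps(z_n)\le L_n\varphi(z_n)$. Therefore
$$
\lambda(u^\eps-f-c\eps)(z)\le L\varphi(z).
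$$
By Alexandrov's theorem, for a.e. $z$ we can write $u^\eps=q+|\cdot-z|^2g$, where $q$ is a quadratic polynomial and $g$ is continuous with $g(z)=0$. The formula for $G_{\ga(z)}$ then defines $Lu^\eps(z)$. Take $\varphi=q+|\cdot-z|^2\tilde g$ with $\tilde g>g$ smooth, and let $\tilde g\to g$ uniformly on $C$. This replaces $L\varphi(z)$ by $Lu^\eps(z)$ in the last inequality. The same argument applies to $-v$ and $-f$ with the second scheme. Thus $w=u^\eps+(-v)^\eps$ satisfies
\begin{equation}\label{sub}
\lambda w\le Lw+c\eps\qquad\text{a.e. in }O .
\end{equation}
As $C$ is compact, the computation of Step 2 needs no killing, and it gives $LV\le c$ a.e. in $O$.

Let $\eta>0$ and let $z_0$ maximize $w-\eta V$ over $\R^d$. If $x,y\in C$ attain the two maxima which define $w(z_0)$, then $z_0$ minimizes
$$
z\mapsto\frac{|x-z|^2+|y-z|^2}{2\eps}+\eta|z-x_0|^2 .
$$
So $z_0$ is a convex combination of $x,y,x_0$ with a positive weight on $x_0$. Hence $z_0\in O$; this is why no boundary condition appears.

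Put $F=w-\eta V-\eta'|\cdot-z_0|^2$ with $\eta'>0$. Let $\Gamma_\delta$ be the set of points where $F+(p,\cdot)$ attains its maximum over $\R^d$ for some $|p|\le\delta$. It shrinks to $z_0$ as $\delta\to0$. By Jensen's lemma it has positive measure: semiconvexity makes $\nabla F$ Lipschitz on $\Gamma_\delta$, and $\nabla F$ maps $\Gamma_\delta$ onto $B(0,\delta)$. Choose $z\in\Gamma_\delta$ where (\ref{sub}) holds. At a global maximum $L(F+(p,\cdot))(z)\le0$. As $L$ maps polynomials to locally bounded functions on $O$, we get
$$
Lw(z)\le c\eta+c_{z_0}(\eta'+\delta).
$$
Letting $\delta\to0$ and $\eta'\to0$ gives $\lambda w(z_0)\le c(\eta+\eps)$. On $C$ we have $u-v\le w\le w(z_0)+\eta\sup_CV$. Hence $u\le v$.

\step{Step 5: uniqueness in general.}
Compose each kernel with the projection $\pi$ onto $C\cap B(x_0,R)$. This yields a $K$-contractive scheme on that compact set. At a.e. interior point $x$ it has the triplet defined by $f\mapsto G_{\ga(x)}(f\circ\pi)(x)$, which depends only on $\ga$. By Step 4 the two projected schemes have the same limit. A projected chain agrees with the original one until the latter leaves $B(x_0,R)$. By Step 2, letting $R\to\infty$ gives $P=P'$. In particular the whole sequence converges.
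\end{proof}

\section{\bf Contractive Markov processes and their generators}
\noindent
We can now prove the main result.

\begin{theorem}\label{main}
Let $C\subset\R^d$ be closed and convex with non-empty interior, and let $K\in\R$.
\begin{enumerate}
\item[(i)] Every $K$-contractive Markov process on $C$ has a generator, and this generator is a $K$-dissipative field. If the paths are continuous, then $\nu=0$.
\item[(ii)] Every $K$-dissipative field on $C$ is the generator of exactly one $K$-contractive Markov process.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of (i)]
Take any $h_n\to0$ and the scheme $Q_n=P_{h_n}$. Its chains are the skeletons of the process, so they converge to it. We shall prove (B) and (T) at every point of $O$. A diagonal subsequence then satisfies the hypothesis of Theorem \ref{scheme}, which gives the first assertion.

The paths are right continuous, so Lemma \ref{local}(ii) applies. Thus, for each $\delta>0$, there is $t_0>0$ such that the exit time $\tau$ of the chain from $B(y,\delta)$ satisfies
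\begin{equation}\label{stay}
h_nE_y[\tau\wedge m]\ge t_0/4,\qquad m=[t_0/h_n],
\end{equation}
for all large $n$ and all $y$ in a given compact set.

Fix a ball $B_0=B(x_0,R)\subset O$, and compose the kernels with the projection onto $B_0$. Let $\tilde Z^x$ and $\tilde L$ be the increment and the discrete generator of the projected chain. Put $b(x)=E\tilde Z^x/h_n$ and $s(x)^2=E|\tilde Z^x|^2/h_n$. As in (\ref{mon}), the triples $(x,b(x),s(x))$ satisfy (\ref{triple}) with $\kappa=\sup_n\kappa_n$. The projection does not change exit times from balls interior to $B_0$. Optional stopping and (\ref{stay}) therefore give, for large $n$, the following property.
\begin{equation}\label{star}
\begin{gathered}
\text{If $f$ is bounded, each ball of radius $\delta$ interior to $B_0$}\\
\text{contains a point $y'$ with }\tilde Lf(y')\le c_\delta\big(1+\sup\nolimits_{B_0}|f|\big).
\end{gathered}
\end{equation}
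Let $r=R/(20d)$ and
$$
N=1+\sup_{B(x_0,r)}(|b|+s^2).
$$
This is finite for each $n$, and we want a bound independent of $n$.

We first propagate the bound $N$ to a larger ball. By Lemma \ref{ball}(ii), $\tilde LV+r|b|\le cN$ on $B_0$, where $V=1+|\cdot-x_0|^2$. Apply (\ref{star}) to $f=-V$ in the $2d$ balls $B(x_0\pm\frac R2e_i,r)$, where $(e_i)$ is the canonical basis. Each of them contains a point where $|b|\le cN$. The convex hull of these points contains $B(x_0,9r)$. By Lemma \ref{ball}(i),
$$
|b|\le c_1N\quad\text{on }B(x_0,3r),
$$
with $c_1$ independent of $n$.

Now let $x\in B(x_0,r)$, write $b(x)=|b(x)|e$ with $|e|=1$, and put $y=x-re$. For $\delta\le r$, apply (\ref{star}) in $B(y,\delta)$ to $f=2r(e,\cdot-x_0)+|\cdot-y|^2$. We find $y'\in B(y,\delta)$ with
$$
2r(e,b(y'))+s(y')^2\le c_\delta+2\delta c_1N .
$$
Since $|x-y'-re|\le\delta$ and $(s-s')^2\ge s^2/2-s'^2$, the inequality (\ref{triple}) for $x$ and $y'$ gives
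$$
2r|b(x)|+\tfrac12s(x)^2\le c+2r(e,b(y'))+s(y')^2+4\delta c_1N\le c_\delta+6\delta c_1N .
$$
Take the supremum over $x$, with $\delta$ so small that $12\delta c_1\le\min(2r,1/2)$. This bounds $N$ independently of $n$. As $\tilde Z^{x_0}=\pi_RZ_n^{x_0}$, (B) holds at $x_0$, which was arbitrary.

It remains to control the jumps. Suppose that for some $x\in O$, along a subsequence,
$$
P(|Z_n^x|>2\delta_n)\ge\eta h_n,\qquad\text{where }\eta>0\text{ and }\delta_n\ge\delta_0>0 .
$$
By Lemma \ref{local}(i), $s_n(x,y)^2\le c|x-y|$. So there is $\delta<\delta_0/2$ such that $P(|Z_n^y|>\delta_n)\ge\eta h_n/2$ for all $y\in B(x,\delta)$. A step longer than $\delta_n$ leaves this ball. By (\ref{stay}), the skeleton started at $x$ therefore makes such a step before time $t_0$ with probability at least $\eta t_0/8$. This is impossible with $\delta_n\to\infty$, because c\`adl\`ag paths are bounded on $[0,t_0]$. Hence (T) holds. If the paths are continuous, it is also impossible with $\delta_n$ constant, and so $\nu=0$.
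\end{proof}

\noindent
For the converse we must extend the field to the points where the drift is multi-valued, including boundary points.

\begin{lemma}\label{extend}
Let $D$ be dense in $O$, let $\alpha:D\to\R^d$, and let $\mu$ map $D$ into a complete metric space, with
$$
\operatorname{dist}(\mu(x),\mu(y))^2\le(\alpha(x)-\alpha(y),x-y).
$$
Then $\alpha$ has a unique maximal monotone extension $A$ with $D(A)\subset C$. Moreover $\mu$ has a unique extension to $D(A)$ such that $\operatorname{dist}(\mu(x),\mu(y))^2\le(x^*-y^*,x-y)$ for all $x^*\in Ax$, $y^*\in Ay$.
\end{lemma}
\begin{proof}
An extension $A$ with $D(A)\subset C$ exists by the Debrunner--Flor theorem (cf. \cite[Ch. II]{Br}). Let $x^*\in Ax$ and $z\in O$. Choose $x_k=x+\tau_k(z_k-x)\in D$ with $\tau_k\downarrow0$ and $z_k\to z$. By monotonicity,
$$
(\alpha(x_k)-x^*,z_k-x)\ge0,\qquad(\alpha(x_k),z'-x_k)\le c
$$
for all $z'$ in a small ball around $z$. Since $z_k-x_k=(1-\tau_k)(z_k-x)$, it follows that $(\alpha(x_k),z'-z_k)\le c$. So $\alpha(x_k)$ is bounded, and any limit point $\bar x\in Ax$ satisfies $(\bar x,x-z)\le(x^*,x-z)$. Along any sequence in $D$ which tends to $x$ with $\alpha$ bounded, the values of $\mu$ form a Cauchy sequence. The limit does not depend on the sequence, and it is the only possible value of $\mu(x)$.

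Let also $y^*\in Ay$. Put $m=(x+y)/2$, fix $x_0\in D$ and $0<\eps<1$, and construct $\bar x,\bar y$ with $z=(1-\eps)m+\eps x_0$. Then
$$
\operatorname{dist}(\mu(x),\mu(y))^2\le(\bar x-\bar y,x-y)=2(\bar x,x-m)+2(\bar y,y-m).
$$
We have $x-z=(1-\eps)(x-m)+\eps(x-x_0)$ and $(\bar x-\alpha(x_0),x-x_0)\ge0$. Hence
$$
(1-\eps)(\bar x,x-m)\le(x^*,x-z)-\eps(\alpha(x_0),x-x_0),
$$
and similarly for $y$. Letting $\eps\to0$ proves the inequality. The argument also works if $(x,x^*)$ and $(y,y^*)$ belong to two different extensions. Their union is then monotone, so they coincide.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Uniqueness follows from Theorem \ref{scheme}, applied to the skeletons of the two processes.

For existence, let $\ga$ be defined on $D$ and let $Z^x$ be a L\'evy process with triplet $\ga(x)$. Choose $\beta:D\to\R^d$ such that $\beta(x)-\beta(y)$ is the relative mean of $Z_1^x$ and $Z_1^y$. Put $\alpha(x)=Kx-\beta(x)$, and let $\mu_h(x)$ be the law of $Z_h^x-h\beta(x)$. These laws have relative mean zero, and by (\ref{diss}),
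$$
\cW_2(\mu_h(x),\mu_h(y))^2\le2h(\alpha(x)-\alpha(y),x-y).
$$
The laws which are at finite $\cW_2$-distance from a given one and have relative mean zero form a complete metric space, as one sees by gluing couplings. Lemma \ref{extend} thus gives $A$ and extends $\mu_h$ to $D(A)$. For $x\in C$ put
\begin{equation}\label{implicit}
\hat x=(I+hA)^{-1}(e^{Kh}x),\qquad x^*=h^{-1}(e^{Kh}x-\hat x)\in A\hat x .
\end{equation}
Let $Q_h(x)$ be the law of $\pi_C(\hat x+\zeta)$, where $\zeta\sim\mu_h(\hat x)$ and $\pi_C$ is the projection onto $C$. Then
\begin{equation}\label{contr}
\cW_2(Q_h(x),Q_h(y))^2\le|\hat x-\hat y|^2+2h(x^*-y^*,\hat x-\hat y)\le e^{2Kh}|x-y|^2 .
\end{equation}
Let $x\in D$ be a point where $A$ is single-valued. As $h\to0$ we have $x^*\to\alpha(x)$, so $\hat x=x+h\beta(x)+o(h)$. Moreover
$$
\cW_2(\mu_h(\hat x),\mu_h(x))^2\le2h(x^*-\alpha(x),\hat x-x)=o(h^2).
$$
Hence $Q_hf(x)=Ef(\pi_C(x+Z_h^x))+o(h)$ for $f\in C_b^\infty$, and
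$$
h^{-1}(Q_hf-f)(x)\to G_{\ga(x)}(f\circ\pi_C)(x)=G_{\ga(x)}f(x),
$$
because $\nu(x)$ is carried by $C-x$. Theorem \ref{scheme} completes the proof.
\end{proof}

\remark Normally reflected Brownian motion in $C$ is $0$-contractive. By uniqueness, no other Markov process on $C$ with generator $\frac12\Delta$ a.e. is $K$-contractive for any $K$. This excludes at once sticky, skew and obliquely reflected Brownian motions. The theorem is false with $\cW_1$ in place of $\cW_2$. Indeed, Brownian motion on $\R$ made sticky at $0$ is a martingale with an ordered coupling, so it satisfies $\cW_1(P_t(x),P_t(y))=|x-y|$, and it has the same generator as Brownian motion.

\section{\bf Continuous paths and multi-valued equations}
\noindent
The Bures distance between two non-negative symmetric matrices is
$$
d_B(a,a')=\cW_2(N(0,a),N(0,a'))=\min_{U\text{ orthogonal}}|a^{1/2}-a'^{1/2}U| .
$$
We call $(A,a)$ an {\it admissible pair} if $A$ is maximal monotone with $\overline{D(A)}=C$, and $a$ maps $D(A)$ to non-negative symmetric matrices, with
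\begin{equation}\label{adm}
\theta\,d_B(a(x),a(y))^2\le2(x^*-y^*,x-y)\qquad(x^*\in Ax,\ y^*\in Ay)
\end{equation}
for $\theta=1$. Consider the equation
\begin{equation}\label{msde}
KX_tdt+a(X_t)^{1/2}dW_t\in dX_t+A(X_t)dt,\qquad X_0=x\in C .
\end{equation}
Following \cite{Ce}, a weak solution is a continuous adapted $C$-valued process of the form $X_t=x+K\int_0^tX_sds+M_t-\Phi_t$. Here $\Phi$ is continuous and of finite variation, $\Phi_0=0$, and the measure $(X_t-z,d\Phi_t-z^*dt)$ is non-negative whenever $z^*\in Az$. Further, $X_t\in D(A)$ for a.e. $t$, and $M$ is a continuous local martingale with bracket $\int_0^ta(X_s)ds$.

\begin{theorem}\label{sde}
For every admissible pair and every $x\in C$, the equation (\ref{msde}) has a weak solution, which is unique in law. This defines a bijection from the admissible pairs onto the $K$-contractive Markov processes on $C$ with continuous paths.
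\end{theorem}
\begin{proof}
When $\nu=0$, the condition (\ref{diss}) means that
$$
2(b(x)-b(y),x-y)+d_B(a(x),a(y))^2\le2K|x-y|^2 .
$$
By Lemma \ref{extend}, such fields correspond one-to-one to admissible pairs, through $b(x)=Kx-Ax$ a.e. In view of Theorem \ref{main}, we must show that the process $(\bP_x)$ generated by such a field is continuous and solves (\ref{msde}), and that every solution has the law $\bP_x$. We work on $[0,T]$.

Take $\beta=b$ in the construction (\ref{implicit}), so that $\mu_h(z)=N(0,ha(z))$. With a Brownian motion $W'$, the chain can be written as
$$
Y_{k+1}+n_{k+1}=\hat Y_k+M^h_{(k+1)h}-M^h_{kh},\qquad M_t^h=\int_0^ta(\hat Y_{[s/h]})^{1/2}dW'_s,
$$
where $n_{k+1}$ lies in the outer normal cone of $C$ at $Y_{k+1}$. Fix $B(x_0,r)\subset O$ and $V=1+|\cdot-x_0|^2$. Lemma \ref{ball}(ii), applied to the triples $(z,-z^*,\sqrt{\tr a(z)})$, gives
\begin{equation}\label{tra}
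\tr a(z)\le cV(z)(1+|z^*|),\qquad\tr a(z)-2(z^*,z-x_0)+r|z^*|\le cV(z).
\end{equation}
We also have
\begin{gather*}
V(Y_{k+1})+2r|n_{k+1}|\le V(Y_{k+1}+n_{k+1}),\\
V(\hat Y_k)\le V(e^{Kh}Y_k)-2h(Y_k^*,\hat Y_k-x_0),
\end{gather*}
and $V(\hat Y_k)\le cV(Y_k)$. Together these give
$$
E\big[V(Y_{k+1})+r|n_{k+1}|+rh|Y_k^*|\ \big|\ Y_0,\dots,Y_k\big]\le(1+ch)V(Y_k).
$$
Hence $\max_{kh\le T}|Y_k|$ and $S^h=\sum_{kh\le T}(h|Y_k^*|+|n_{k+1}|)$ are bounded in probability.

Since $\hat x\to x$ uniformly on compact subsets of $C$, both $\max_k|\hat Y_k-Y_k|$ and $\max_kh|Y_k^*|$ tend to $0$ in probability. By (\ref{tra}), so does $\sum_k(h\tr a(\hat Y_k))^2$. Up to a constant, this sum bounds the sum of the conditional fourth moments of the oscillations of $M^h$ on the grid intervals. Consequently, in probability,
\begin{equation}\label{osc}
\max_{kh\le T}\Big(|\hat Y_k-Y_k|+h|Y_k^*|+\sup_{0\le s\le h}|M^h_{kh+s}-M^h_{kh}|\Big)\to0 .
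\end{equation}
In particular the largest step of the chain tends to $0$, and the limit $X$ is continuous.

\step{Existence.}
Pass to a subsequence and use the Skorohod representation, so that $\hat Y_{[\cdot/h]}\to X$ uniformly and $S^h$ converges. Let $|A^0z|$ be the least norm in $Az$, set to $+\infty$ outside $D(A)$. It is lower semi-continuous, so $\int_0^T|A^0X_t|dt<\infty$ by the Fatou lemma. By (\ref{adm}),
$$
\int_0^Td_B(a(\hat Y_{[t/h]}),a(X_t))^2dt\le2\sup_{t\le T}|\hat Y_{[t/h]}-X_t|\Big(S^h+\int_0^T|A^0X_t|dt\Big)\to0 .
$$
Since $|a-a'|\le d_B(a,a')(\sqrt{\tr a}+\sqrt{\tr a'})$, and by (\ref{tra}), the brackets of $M^h$ converge uniformly to $\int_0^\cdot a(X_t)dt$. So $M^h$ is tight. In any joint limit $(X,M)$, $M$ is a continuous local martingale with this bracket (cf. \cite[Ch. VI and IX]{JS}). The processes $\sum_{k<[t/h]}(hY_k^*+n_{k+1})$ have variation at most $S^h$, and they converge uniformly to $\Phi=x+K\int_0^\cdot X_sds+M-X$. The inequalities $(\hat Y_k-z,Y_k^*-z^*)\ge0$ and $(Y_{k+1}-z,n_{k+1})\ge0$ pass to the limit. Hence $X$ solves (\ref{msde}).

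\step{Uniqueness.}
Let $X$ be any weak solution. On an enlarged space, $M=\int a(X)^{1/2}dW$. The absolutely continuous and singular parts of $(X_t-z,d\Phi_t-z^*dt)$ are both non-negative. By maximality, the density of the absolutely continuous part of $\Phi$ belongs to $A(X_t)$ for a.e. $t$. Thus (\ref{adm}) gives
\begin{equation}\label{meas}
2(X_t-z,d\Phi_t-z^*dt)\ge d_B(a(X_t),a(z))^2dt\qquad(z^*\in Az).
\end{equation}
Build the chain recursively with the Brownian motion $W'=\int U_tdW_t$. Here, for $kh\le t<(k+1)h$, $U_t$ is an orthogonal matrix, chosen measurably, which minimizes $|a(X_t)^{1/2}-a(\hat Y_k)^{1/2}U|$. On this interval put
$$
\tilde Y_t=Y_k+(t-kh)(K_hY_k-Y_k^*)+M_t^h-M_{kh}^h,\qquad K_h=(e^{Kh}-1)/h .
$$
At the grid times $\tilde Y$ jumps to its projection on $C$, which does not increase $|X-\tilde Y|$. The It\^o formula and (\ref{meas}), with $(z,z^*)=(\hat Y_k,Y_k^*)$, give
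$$
e^{-2Kt}|X_t-\tilde Y_t|^2\le N_t+\eps_t .
$$
Here $N$ is a continuous local martingale, $N_0=\eps_0=0$, and
$$
d\eps_t=2e^{-2Kt}\Big(|\hat Y_k-\tilde Y_t|\,(|d\Phi_t|+|Y_k^*|dt)+|X_t-\tilde Y_t|\,|K\tilde Y_t-K_hY_k|\,dt\Big).
$$
By (\ref{osc}), $\eps_T\to0$ in probability. Until $\eps$ reaches a level $\eta$, the local martingale $N+\eta$ is non-negative, so it exceeds $\sqrt\eta$ with probability at most $\sqrt\eta$. Hence the chain converges to $X$ uniformly in probability, and the law of $X$ is $\bP_x$.
\end{proof}

\noindent
This identifies the singular weak limits which motivated \cite{U}, without any convergence assumption on the coefficients.

\begin{corollary}
Consider $K$-contractive processes on closed convex sets $C_n\supset C$. Suppose that from each $x\in C$ they converge in law to a continuous $C$-valued process. Then the limit solves (\ref{msde}) for an admissible pair in the affine hull of $C$.
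\end{corollary}
\begin{proof}
For bounded Lipschitz $f$ the functions $P^n_tf$ are equi-Lipschitz, so the Markov property passes to the limit. So does the contraction, and Theorem \ref{sde} applies.
\end{proof}

\noindent
The operator $A$ need not be the limit of the drifts. For instance, reflected Brownian motions in the wedges $\{|x^2|\le x^1/n\}$ converge to a two-dimensional Bessel process on the half-line, with the new drift $1/(2x)$.

\section{\bf Transport inequality and its converse}
\noindent
For laws on paths, let $\cW_{q,T}$ be the Wasserstein distance of order $q$ for the distance $\sup_{t\le T}|X_t-X_t'|$, and let $H_T$ be the relative entropy on $[0,T]$. For $\Lambda\ge0$ put $c_K(t)=2\Lambda\int_0^te^{2Ks}ds$.

\begin{theorem}\label{transport}
For a $K$-contractive Markov process on $C$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\cW_1(\mu,P_t(x))^2\le c(t)H(\mu|P_t(x))$ for all $\mu,x,t$, with some function such that $\liminf_{t\to0}c(t)/t\le2\Lambda$;
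\item[(b)] the process solves (\ref{msde}) for an admissible pair with $a\le\Lambda I$;
\item[(c)] $\cW_2(\mu,P_t(x))^2\le c_K(t)H(\mu|P_t(x))$ for all $\mu,x,t$.
\end{enumerate}
Assume that they hold and that, for some $2\le p<\infty$ and $K'\ge0$,
\begin{equation}\label{wp}
\cW_p(P_t(x),P_t(y))\le e^{K't}|x-y|\qquad\text{for all }x,y,t .
\end{equation}
Then, for $1\le q\le2$ with $q<p$, all $x,y\in C$ and every probability $\bQ$ on paths,
\begin{equation}\label{T}
\cW_{q,T}(\bQ,\bP_x)\le\Big(\frac p{p-q}\Big)^{1/q}\Big(e^{K'T}|x-y|+\sqrt{c_{K'}(T)H_T(\bQ|\bP_y)}\Big).
\end{equation}
If (\ref{adm}) holds with some $\theta\ge1$, then (\ref{wp}) holds with $p=1+\theta$ and $K'=K^+$.
\end{theorem}

\noindent
The choice $p=2$ is always available, so (b) gives (\ref{T}) for every $q<2$. Conversely, suppose that $\cW_{q,T}(\bQ,\bP_x)^2\le cT\,H_T(\bQ|\bP_x)$ for all $x$, $\bQ$ and small $T$. Taking $\bQ$ with a density depending only on $X_T$, we get (a) with $\Lambda=c/2$. This is the characterization announced in the abstract.

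\begin{proof}
Clearly (c) implies (a). Assume (a). By \cite{BG}, for $1$-Lipschitz $f$,
$$
E_x\exp\big(\lambda(f(X_t)-P_tf(x))\big)\le\exp(\lambda^2c(t)/4).
$$
Along a sequence $t\to0$ which realizes the lower limit, this gives $\bP_x(|X_t-x|>\delta)=o(t)$ and $\Var f(X_t)\le(\Lambda+o(1))t$. The first estimate shows that $\nu=0$. In the second, take a $1$-Lipschitz $f\in C_b^\infty$ equal to $(e,\cdot-x)$ near $x$, with $|e|=1$. For a.e. $x$ we have $t^{-1}\Var f(X_t)\to L(f^2)(x)=(a(x)e,e)$. Hence $a\le\Lambda I$ a.e., and then on $D(A)$ by the construction in Lemma \ref{extend}. This is (b).

Next consider a kernel $Q$ which satisfies
$$
\cW_2(\mu,Q(x))^2\le c_0H(\mu|Q(x)),\qquad\cW_p(Q(x),Q(y))\le\ell|x-y| .
$$
Let $(Y_0,\dots,Y_n)$ have a law of finite entropy $H$ with respect to the $Q$-chain from $y$. We couple it with the $Q$-chain $(X_k)$ from $x$ as in \cite{Ma,DGW}. Given the past, couple $Y_{k+1}$ optimally in $\cW_2$ with a variable $Y'_{k+1}\sim Q(Y_k)$, and couple $Y_{k+1}'$ optimally in $\cW_p$ with $X_{k+1}\sim Q(X_k)$. Put
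$$
D_k=|X_k-Y_k|,\quad e_0=D_0,\quad e_k=|Y_k-Y_k'|,\quad\xi_{k+1}=\frac{|X_{k+1}-Y'_{k+1}|}{\ell D_k},
$$
with $0/0=0$. Then $D_{k+1}\le\ell\xi_{k+1}D_k+e_{k+1}$, and the conditional mean of $\xi_{k+1}^p$ is at most $1$. The chain rule for the entropy gives $\sum_{k\ge1}Ee_k^2\le c_0H$.

For $p=2$ and $x=y$ we get $\|D_n\|_2\le\sum_j\ell^{n-j}\|e_j\|_2$, hence $ED_n^2\le c_0H\sum_{j<n}\ell^{2j}$. Assume (b). The kernel $Q_h$ of the last section is a $1$-Lipschitz image of a Gaussian law with covariance at most $h\Lambda I$. By \cite{Ta} we may take $c_0=2h\Lambda$, and $\ell=e^{Kh}$. The transportation inequality is stable under weak limits (\cite{DGW}, \cite[Lemma 1]{U}), so (c) follows.

For the uniform distance, let $\ell\ge1$ and $\Xi_j=\max_{j\le k\le n}\xi_{j+1}\cdots\xi_k$, the empty product being $1$. Then
$$
\max_kD_k\le\sum_{j=0}^n\ell^{n-j}e_j\Xi_j .
$$
Given the past up to step $j$, the $p$-th powers of these products form a supermartingale. So $\Xi_j$ exceeds $u$ with conditional probability at most $u^{-p}$, and the conditional mean of $\Xi_j^q$ is at most $p/(p-q)$. Therefore
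$$
\big\|\max_kD_k\big\|_q\le\Big(\frac p{p-q}\Big)^{1/q}\Big(\ell^n|x-y|+\Big(c_0H\sum_{j<n}\ell^{2j}\Big)^{1/2}\Big).
$$
Apply this to $Q=P_h$ with $h=T/n$, $c_0=c_K(h)$ and $\ell=e^{K'h}$, and to the skeleton of $\bQ$, for which $H\le H_T(\bQ|\bP_y)$. We may assume that this entropy is finite, so that $\bQ$ is carried by continuous paths. Extend the couplings of the skeletons to couplings of $\bQ$ and $\bP_x$. A weak limit point along $n=2^m$ satisfies (\ref{T}).

Finally, for a standard Gaussian vector $\zeta$, a vector $v$ and a matrix $\Sigma$, Nelson's hypercontractivity gives $\|v+\Sigma\zeta\|_p^2\le|v|^2+(p-1)|\Sigma|^2$. Hence, if (\ref{adm}) holds with $\theta=p-1$, then (\ref{contr}) holds with $\cW_p$ in place of $\cW_2$. Iterating and letting $h\to0$ gives (\ref{wp}).
\end{proof}

\noindent
The inequality with the Brownian constants determines the form of the process by itself.

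\begin{theorem}
A Markov process on $\R^d$ satisfies
$$
\cW_{2,T}(\bQ,\bP_x)\le|x-y|+\sqrt{2\Lambda T\,H_T(\bQ|\bP_y)}\qquad\text{for all }T,x,y,\bQ
$$
if and only if it solves $\sigma dW_t\in dX_t+A(X_t)dt$, where $A$ is maximal monotone with $D(A)=\R^d$ and $\sigma$ is a constant matrix with $\sigma\sigma^*\le\Lambda I$.
\end{theorem}
\begin{proof}
For a constant matrix, (\ref{adm}) holds with every $\theta$, and we let $p\to\infty$ in (\ref{T}).

Conversely, the choice $\bQ=\bP_y$ shows that the process is $0$-contractive, and the choice $x=y$ gives (a). So it solves (\ref{msde}) with $K=0$ and $a\le\Lambda I$. As $C=\R^d$, the operator $A$ is locally bounded, $a$ is continuous and $\Phi$ has no singular part. Hence $(X_t-x)/\sqrt t$ converges in law to $N(0,a(x))$ as $t\to0$.

Let $(X,X')$ be an optimal coupling of $\bP_x$ and $\bP_y$ on $[0,1]$. The uniform distance between $X$ and $X'$ is at least $|x-y|$, so it equals $|x-y|$ a.s. With $e=(x-y)/|x-y|$, this gives $(e,X_t-x)\le(e,X'_t-y)$. Two centred Gaussian laws which are stochastically ordered are equal. Thus $(a(x)e,e)=(a(y)e,e)$.

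Now fix any unit vector $e$ and put $z=Re$. Apply the last identity to the pairs $(z,x)$ and $(z,y)$. Both directions tend to $e$ as $R\to\infty$, and $a(z)$ stays bounded. We obtain $(a(x)e,e)=(a(y)e,e)$ for every $e$, so $a$ is constant.
\end{proof}

\noindent
As an example, we return to the particle system of \cite{CL} which is treated in \cite{U}. The noise may now oscillate without a limit at the collisions.

\begin{corollary}
Let $C=\{x^1\le\dots\le x^d\}$, let $g,\kappa>0$, and let $m:\R^d\to\R^d$ be $k$-Lipschitz. Assume that $\sigma:O\to\R^{d\times d}$ satisfies
$$
|\sigma(x)-\sigma(y)|^2\le\kappa\sum_{i<j}\Big(\log\frac{x^j-x^i}{y^j-y^i}\Big)^2+k^2|x-y|^2 .
$$
If $\kappa\le2g$, the system
$$
dX_t^i=m^i(X_t)dt+(\sigma(X_t)dW_t)^i+g\sum_{j\ne i}\frac{dt}{X_t^i-X_t^j},\qquad i=1,\dots,d,
$$
read as a multi-valued equation, has a weak solution, unique in law, from every point of $C$. If $\kappa<2g$ and $\sigma\sigma^*\le\Lambda I$, its laws satisfy (\ref{T}) with $q=2$, $p=1+2g/\kappa$ and $K'=k+gk^2/\kappa$.
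\end{corollary}
\begin{proof}
Let $A_0$ be the subdifferential of $-g\sum_{i<j}\log(x^j-x^i)$, and put $A=A_0-m+K'I$ and $a=\sigma\sigma^*$. Since $(u-v)^2/(uv)\ge(\log(u/v))^2$ and $d_B(a(x),a(y))\le|\sigma(x)-\sigma(y)|$, the inequality (\ref{adm}) holds with $\theta=2g/\kappa$. Apply Theorems \ref{sde} and \ref{transport} with $K=K'$.
\end{proof}

\remark The same computation covers the time-homogeneous multi-valued equations of \cite{U} with Lipschitz $m$ and bounded Lipschitz $\sigma$, for any $\theta>1$. Some inequalities in \cite{U} are stated for unbounded Lipschitz $\sigma$. They cannot hold in that generality, since geometric Brownian motion does not have Gaussian tails. By Theorem \ref{transport}, boundedness is exactly what is needed for constants of order $T$ which are uniform in the starting point.

\end{document}
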